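# The spherical perceptron with disorder generated by plane rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much orthogonal invariance is needed for the limiting free energy of the spherical perceptron with bi-orthogonally invariant disorder. Consider $M$ patterns in proportional dimension, a bounded continuous activation, and a compact limiting spectrum without outliers. We prove that the limit is unchanged when the Haar rotation is replaced by $T$ steps of Kac's walk, provided $T/(M\log M)\to\infty$. The order $M\log M$ is optimal when the pattern density exceeds one and the spectrum is bounded away from zero: for some activation and some $c>0$, no left singular factor made of at most $cM\log M$ plane rotations gives this limit. The positive result follows from a comparison between Kac's walk and Haar measure for all Hamiltonians that are Lipschitz in the images of boundedly many vectors.

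## 1 Introduction

A real $M\times N$ matrix $A$ and an activation $f\in C_b(\mathbb R)$ define the spherical perceptron pressure

$$F_N(A,f)=\frac1N\log\int\exp\Big\{\sum_{r=1}^M f((Ax)_r)\Big\}\,d\sigma_N(x),\tag{1.1}$$

where $\sigma_N$ is the uniform law on the sphere of radius $\sqrt N$. Shinzato and Kabashima studied perceptrons with Haar singular vectors by the replica method [24]. OpenAI [18] proved that (1.1) converges in that setting and gave a variational formula for the limit. The appendix of [18] tests the hypotheses on the spectrum and the activation. Our subject is the remaining hypothesis, invariance. A Haar rotation has order $M^2$ parameters. We ask how many rotations of coordinate planes are needed to produce the same pressure, and we find the order $M\log M$.

Our construction is Kac's walk [14], a product of independent random plane rotations. On $SO(n)$ it needs order $n^2$ steps to mix; see Pillai and Smith [21], Liu [17], and Jiang [12] for recent upper bounds. Some statistics equilibrate much earlier. Jain, Pillai, Sah, Sawhney, and Smith [11] and Chiclana [5] obtain dimension reduction from short walks. Pillai, Smith, and Vaikuntanathan [22] show that low-degree polynomials do not distinguish the walk from Haar measure after $n(\log n)^{O(1)}$ steps. These results do not identify a free energy, which depends on exponentially many vectors at once.

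Universality of free energies is classical for independent couplings [4]. For structured substitutes for Haar matrices, universality is known for message passing and other first-order methods [8, 10, 26], and for convex regression [9]. We know of no earlier result that gives the exact limit of general nonconvex free energies for Kac's walk before it mixes. Our comparison assumes neither convexity nor replica symmetry, and its proof uses no variational formula.

The proof starts from an exact symmetry. Each angle of the walk is uniform, so a derivative with respect to it has mean zero. The resulting identity involves only the two coordinates rotated at that step. If these coordinates were Gaussian, the identity would say that the Laplacian of the pressure on $SO(n)$ has mean nearly zero. We could then run Brownian motion on the group without changing the pressure, and so approach Haar measure.

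The obstacle is that Gibbs samples depend on the whole walk, so the Gaussian approximation must hold for all vectors simultaneously. This is false at any one time, since some vector is then a coordinate vector. We prove it on average over time. An uncertainty principle shows that no vector has a sparse component for long. The rest of the vector is made Gaussian so many times that a union bound over the sphere applies.

Several ingredients are borrowed. The chaining estimate follows Rudelson and Vershynin [23], and the separation of large and small coordinates follows Krahmer and Ward [15]. Chiclana [5] also uses conjugation to insert a signed permutation between two Kac blocks. Matrix martingales were applied to Kac's walk in [21], and interpolation by Brownian motion on a compact group appears in Parraud [20]. The lower bound combines Ailon's matrix entropy [1] with the clipped quadratic activation of [18, Appendix A.4].

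Section 2 states the results, and Section 3 proves the lower bound. Sections 4 and 5 establish the uniform Gaussian approximation. Section 6 compares bilinear models with Haar measure, and Section 7 completes the proofs. Appendix A treats spin glasses and operator norms, and records what remains open.

## 2 The rotation threshold

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and put $E_{ij}=e_ie_j^T-e_je_i^T$. A *plane rotation* is a matrix $\exp(\theta E_{ij})$. *Kac's walk* on $SO(n)$ is

$$V_0=I,\qquad V_t=\exp(\theta_tE_{i_tj_t})V_{t-1}.$$

Here $(i_t,j_t)$ is a uniform ordered pair of distinct indices, $\theta_t$ is uniform on $[0,2\pi)$, and all choices are independent. Throughout, $O$ denotes a Haar element of $SO(n)$ independent of the walk.

### 2.1 The spherical theorems

Fix $\alpha>0$ and let $M=\lfloor\alpha N\rfloor$. We consider $M\times N$ matrices $\Sigma_N$ whose $\min(M,N)$ singular values satisfy

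$$\frac1{\min(M,N)}\sum_r\delta_{s_{N,r}}\Longrightarrow\nu,\qquad \max_r\operatorname{dist}(s_{N,r},\operatorname{supp}\nu)\longrightarrow0\tag{2.1}$$

in probability, with $\nu$ deterministic and compactly supported. Let $s_-$ and $s_+$ be the endpoints of its support. By [18, Theorem 2.2], if $A_N$ is bi-orthogonally invariant and satisfies (2.1), then for every $f\in C_b(\mathbb R)$ the pressure $F_N(A_N,f)$ converges in probability and in mean to a constant $\mathcal F_{\alpha,\nu}(f)$. This is the only result of [18] that we use.

**Theorem 2.1 (Kac disorder).** *Let $\Sigma_N$ satisfy (2.1), and let $(V_t)$ be an independent Kac walk on $SO(M)$. If $T/(M\log M)\to\infty$, then for every $f\in C_b(\mathbb R)$,*

$$F_N(V_T\Sigma_N,f)\longrightarrow\mathcal F_{\alpha,\nu}(f)$$

*in probability and in mean.*

No assumption is made on the singular vectors of $\Sigma_N$. If it is rectangular diagonal, then $V_T\Sigma_N$ can be applied to a vector in $O(T)$ operations.

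**Theorem 2.2 (Lower bound).** *Let $\alpha>1$. Let $\Sigma_N$ be deterministic and rectangular diagonal, and suppose (2.1) holds with $s_->0$. Put*

$$h=(s_-/s_+)^2(1-1/\alpha).$$

*For every $0<c<h/2$ there are $\beta,B>0$ such that $f(z)=-\beta\min\{z^2,B\}$ has the following properties.*

*(i) For all large $N$, every product $U$ of at most $cN\log_2N$ plane rotations satisfies*

$$F_N(U\Sigma_N,f)\ge\mathcal F_{\alpha,\nu}(f)+1.\tag{2.2}$$

*(ii) If $T\le c'M\log M$ with $c'<\log2/(2\log2-1)=1.794\ldots$, then $U=V_T$ satisfies (2.2) with probability tending to one.*

In (i) the planes and angles are arbitrary. A right orthogonal factor does not change the pressure. The proof of Theorem 2.1 also shows that any fixed accuracy is reached at $T=O(M\log M)$. Hence, in the setting of Theorem 2.2 and for each fixed $\varepsilon\in(0,1)$, the least number of plane rotations that brings the pressure within $\varepsilon$ of $\mathcal F_{\alpha,\nu}(f)$ is $\Theta(M\log M)$.

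### 2.2 A comparison for Lipschitz models

Fix an integer $m\ge1$ and $K\ge1$, and let $\mathbb B=\{Y\in\mathbb R^{n\times m}:\|Y\|\le K\sqrt n\}$. An *$(m,K)$-model* consists of a probability space $(\Omega,\mu)$, a measurable map $Y:\Omega\to\mathbb B$, and a bounded measurable $H:\Omega\times\mathbb B\to\mathbb R$ that is $K\sqrt n$-Lipschitz in its second argument. These data do not depend on the walk. The pressure and ground state of the model are

$$\Phi(U)=\frac1n\log\int e^{H(\omega,UY(\omega))}\,d\mu(\omega),\qquad \Phi^*(U)=\frac1n\sup_\omega H(\omega,UY(\omega)).$$

**Theorem 2.3 (Haar comparison).** *For every $m$, $K$, and $\varepsilon>0$ there is $C$ such that, whenever $n\ge C$ and $T\ge Cn\log n$, every $(m,K)$-model satisfies*

$$\mathbb E|\Phi(V_T)-\Phi(O)|^2\le\varepsilon,\qquad \mathbb E|\Phi^*(V_T)-\Phi^*(O)|^2\le\varepsilon.$$

## 3 The entropy lower bound

Assume the hypotheses of Theorem 2.2. A clipped activation hardly notices norm placed on $o(N)$ coordinates. A Haar subspace limits how much norm can be placed there, and a short product of rotations exceeds this limit.

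**Lemma 3.1.** *Let $0<h'<h$. There are $\beta,B>0$ such that the following holds for every sequence $k_N=o(N)$ and all large $N$. If $U$ is orthogonal and one of its first $N$ columns has squared norm at most $h'$ outside a set of at most $k_N$ coordinates, then (2.2) holds.*

*Proof.* Choose $\varepsilon\in(0,1)$ so that

$$\gamma:=s_-^2(1-1/\alpha-\varepsilon)-s_+^2(\sqrt{h'}+\varepsilon)^2>0.$$

Let $A_N$ be bi-orthogonally invariant with the singular values of $\Sigma_N$. For large $N$, its range $E$ is a Haar subspace of dimension $N$. For a fixed unit vector $v$, concentration on the sphere gives

$$\mathbb P\{\|P_Ev\|>\sqrt{N/M}+u\}\le e^{-c_0u^2M}.$$

Take a union bound over coordinate sets of size $\lfloor\delta M\rfloor$ and $u$-nets of their unit spheres. If first $u$ and then $\delta$ are small, we obtain, with probability tending to one,

$$\|P_IP_E\|_{\rm op}^2\le1/\alpha+\varepsilon\qquad\text{for all coordinate sets }I\text{ with }|I|\le\delta M.$$

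Set $B=(s_++1)^2/\delta$. For each $x$ on the sphere, at most $\delta M$ entries of $A_Nx$ have square greater than $B$. The other entries therefore carry at least a fraction $1-1/\alpha-\varepsilon$ of $\|A_Nx\|^2$. Thus

$$\mathcal F_{\alpha,\nu}(f)\le-\beta s_-^2(1-1/\alpha-\varepsilon).\tag{3.1}$$

Now let $Ue_j$ be the column in the statement. The cap $\|x-\sqrt Ne_j\|\le\varepsilon\sqrt N$ has measure at least $(\varepsilon/3)^N$, since at most $(3/\varepsilon)^N$ such caps cover the sphere. On this cap,

$$\sum_r\min\{(U\Sigma_Nx)_r^2,B\}\le Bk_N+N\|\Sigma_N\|_{\rm op}^2(\sqrt{h'}+\varepsilon)^2.$$

Together with (3.1), this gives

$$F_N(U\Sigma_N,f)-\mathcal F_{\alpha,\nu}(f)\ge\beta\gamma-\log(3/\varepsilon)-o(1).$$

Take $\beta=(2+\log(3/\varepsilon))/\gamma$. ∎

*Proof of Theorem 2.2.* Apply Lemma 3.1 with $2c<h'<h$.

For (i), give a unit vector $y$ the entropy $-\sum_ry_r^2\log_2y_r^2$. Coordinates $i,j$ of total mass $w=y_i^2+y_j^2$ contribute between $-w\log_2w$ and $-w\log_2w+w$. Rotating them therefore adds at most $w$ to the entropy. The rows of an orthogonal matrix are unit vectors, so one rotation adds at most $2$ to the total entropy of the first $N$ columns. This total is zero for the identity.

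Hence one of the first $N$ columns of $U$, say $y$, has entropy at most $2c\log_2N$. At most $N/\log N$ of its coordinates satisfy $y_r^2\ge(\log N)/N$. The others have total mass at most

$$\frac{2c\log_2N}{\log_2(N/\log N)}=2c+o(1),$$

and the lemma applies.

For (ii), put $\lambda=2\log2-1$. Since $c'<\frac12+\frac1{2\lambda}$, we can choose $\varepsilon\in(0,1/2)$ with $c'\le\frac{1-\varepsilon}2+\frac{1-2\varepsilon}{2\lambda}$. Let

$$T_1=\min\{T,\lfloor\tfrac{1-\varepsilon}2M\log M\rfloor\}.$$

A given index is untouched up to time $T_1$ with probability $(1-2/M)^{T_1}\ge(1-o(1))M^{-1+\varepsilon}$. These events are pairwise negatively correlated. By Chebyshev's inequality, some $j\le N$ is untouched with probability tending to one. Condition on the first $T_1$ steps, fix such a $j$, and put $y^t=V_te_j$.

Place a tag at $r_{T_1}=j$. Whenever the tagged coordinate is rotated, move the tag to one of the two rotated coordinates, with probabilities proportional to their new squares. By induction, the law of $r_t$ given the walk is $((y^t_r)^2)_r$.

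Each step hits the tag with probability $2/M$. The mass of the rotated pair is then divided in proportions $\cos^2\theta$ and $\sin^2\theta$, with $\theta$ uniform given the past. The new tagged square is at least the old one times the chosen proportion. The negative logarithm of this proportion has finite variance and mean

$$-2\,\mathbb E[\cos^2\theta\log\cos^2\theta]=\lambda.$$

So $-\log (y^T_{r_T})^2$ is bounded by a sum of independent variables with total mean at most $(1-2\varepsilon)\log M+o(1)$ and total variance $O(\log M)$. It is at most $(1-\varepsilon)\log M$ with probability tending to one. Equivalently, the expected mass of $y^T$ outside $\{r:(y_r^T)^2\ge M^{-1+\varepsilon}\}$ tends to zero. This set has at most $M^{1-\varepsilon}$ elements. Markov's inequality and Lemma 3.1 finish the proof. ∎

## 4 Sparse vectors along the walk

To prove Theorem 2.3, it suffices to show convergence to zero, uniformly over models, along an arbitrary sequence with

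$$n\to\infty,\qquad T/(n\ell)\to\infty,\qquad\text{where }\ell:=\log n.\tag{4.1}$$

We fix such a sequence. The letters $c,C$ now denote positive constants that may change from line to line.

Let $\mathcal S_k$ be the set of vectors of norm at most one with at most $k$ nonzero entries. Define

$$|y|_k=\max_{x\in\mathcal S_k}\langle x,y\rangle,\qquad \rho_k(U)=\max_{x,x'\in\mathcal S_k}\langle x',Ux\rangle.$$

Thus $|y|_k$ is the norm of the $k$ entries of $y$ largest in absolute value. Splitting supports gives $\rho_{qk}\le q\rho_k$ for integers $q\ge1$.

The law of $V_t$ is invariant under conjugation by signed permutation matrices, and $\rho_k$ is invariant under multiplication by them. Consequently

$$\rho_k(V_{t+t'})\overset d=\rho_k(V'_{t'}\Pi V_t),\tag{4.2}$$

where $V'$ is an independent walk and $\Pi$ is any random signed permutation independent of both walks.

### 4.1 An initial estimate

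**Lemma 4.1.** *Let $U_1,U_2$ be orthogonal, with entries at most $3\sqrt{\ell/n}$ in absolute value. If $D$ is diagonal with independent uniform signs, then for $1\le k\le n$,*

$$\mathbb E\rho_k(U_2DU_1)\le C\ell^{5/2}\sqrt{k/n}.$$

*Proof.* We must bound the supremum of $\sum_iD_{ii}u_iv_i$ over $u\in U_2^T\mathcal S_k$ and $v\in U_1\mathcal S_k$. Since these vectors have norm at most one, the process is subgaussian for the metric $\|u-\tilde u\|_\infty+\|v-\tilde v\|_\infty$.

Each $v$ is a convex combination of the $2n$ vectors $\pm\sqrt k\,U_1e_j$, whose sup norms are at most $a=3\sqrt{k\ell/n}$. Sample $q$ of them independently according to this combination. By Hoeffding's inequality, their average is within $Ca\sqrt{\ell/q}$ of $v$ in sup norm with positive probability. There are at most $(2n)^q$ such averages. The same applies to $u$.

The logarithmic covering number of the index set at scale $\delta\le4a$ is therefore at most $Ca^2\ell^2/\delta^2$. For $\delta\le1/n$ we use the volume bound $Cn\log(C/\delta)$ instead. Dudley's integral is at most $Ca\ell^2+C\sqrt{\ell/n}$. ∎

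### 4.2 Squaring the estimate

Lemma 4.1 loses several powers of $\ell$. A bounded number of further compositions reduces this loss to a small power.

**Lemma 4.2.** *Let $U_1,U_2$ be orthogonal with $\rho_k(U_1),\rho_k(U_2)\le\rho$, and let $\Pi$ be a uniform signed permutation. With probability at least $1-e^{-k}$,*

$$\rho_k(U_2\Pi U_1)\le C\big(\rho^2+\sqrt{k/n}\big)\log(en/k).$$

*Proof.* Fix $x,x'\in\mathcal S_k$, and put $u=U_2^Tx'$ and $v=U_1x$. Write $u=u'+u''$, where $u'$ contains the $k$ largest entries, and split $v$ in the same way. Since $|u|_k,|v|_k\le\rho$,

$$\langle u,\Pi v\rangle\le2\rho^2+\langle u'',\Pi v''\rangle,\qquad \|u''\|_\infty,\|v''\|_\infty\le\rho/\sqrt k.$$

Let $\pi$ be the permutation underlying $\Pi$. The variables $|v''_{\pi(i)}|$ are negatively associated [13]. In particular, a product of nonnegative increasing functions, one of each variable, has expectation at most the product of the expectations. Since $\cosh z\le1+z^2$ for $|z|\le1$, we obtain for $0<\lambda\le k/\rho^2$

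$$\mathbb Ee^{\lambda\langle u'',\Pi v''\rangle}=\mathbb E\prod_i\cosh(\lambda u_i''v''_{\pi(i)})\le\prod_i\big(1+\lambda^2(u_i'')^2/n\big)\le e^{\lambda^2/n}.$$

For $s>0$, take $\lambda=\min\{\sqrt{sn},k/\rho^2\}$. With probability at least $1-e^{-s}$,

$$\langle u'',\Pi v''\rangle\le2\sqrt{s/n}+\rho^2s/k.$$

Choose a $1/4$-net of the unit sphere on each support of size $k$. These nets contain at most $(9en/k)^k$ points in total, and $\rho_k$ is at most twice the maximum over pairs of net points. A union bound with $s=3k\log(9en/k)$ proves the claim. ∎

From now on, put $k=\lfloor n\ell^{-1/5}\rfloor$.

**Proposition 4.3.** *There is an absolute constant $C_0$ such that $\sup_{t\ge C_0n\ell}\mathbb E\rho_k(V_t)\to0$. Moreover, under (4.1),*

$$\mathbb E\sup_{\|y\|\le1}\frac1T\sum_{t<T}|V_ty|_k^2\longrightarrow0.\tag{4.3}$$

*Proof.* Put $k_a=\lfloor n\ell^{-a}\rfloor$. Call $a>0$ *admissible* if, for some constant $C_a$,

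$$\sup_{t\ge C_an\ell}\mathbb P\{\rho_{k_a}(V_t)>\ell^{-2a/5}\}\longrightarrow0.$$

By [11, Lemma 3.3],

$$\mathbb P\Big\{\max_{i,j}|(V_t)_{ij}|\ge3\sqrt{\ell/n}\Big\}\le2n^3e^{-t/(2n)}+2n^{-2}.$$

This tends to zero uniformly for $t\ge8n\ell$. Lemma 4.1, (4.2), and Markov's inequality then show that $a=30$ is admissible.

Suppose $a$ is admissible, and let $a'=9a/10$. For $t\ge C_an\ell$, splitting supports gives $\rho_{k_{a'}}(V_t)\le2\ell^{-3a/10}$ with probability tending to one. A walk of length at least $3C_an\ell$ consists of two such blocks. By (4.2) and Lemma 4.2, with probability tending to one it satisfies

$$\rho_{k_{a'}}\le C(\ell^{-3a/5}+\ell^{-9a/20})\log\ell\le\ell^{-9a/25}=\ell^{-2a'/5}.$$

Thus $a'$ is admissible. After 48 repetitions we have $a<1/5$. Since $\rho_k\le1$, the first assertion follows.

For the second, fix an integer $d$ and put $t_0=\lfloor T/d\rfloor$. For $0\le r<t_0$, consider the matrices $U_l=V_{r+lt_0}$, $0\le l<d$. Given $\|y\|\le1$, choose $x_l\in\mathcal S_k$ with $\langle U_l^Tx_l,y\rangle=|U_ly|_k$. The sum of the squares of these numbers is at most the operator norm of the Gram matrix of the vectors $U_l^Tx_l$. Hence

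$$\sum_{l<d}|U_ly|_k^2\le1+\sum_{l\ne l'}\rho_k(U_lU_{l'}^T).$$

The right side does not depend on $y$. Its mean is $1+o(1)$ uniformly in $r$, because eventually $t_0\ge C_0n\ell$. Sum over $r$; fewer than $d$ times are left over. The upper limit in (4.3) is therefore at most $1/d$, and $d$ was arbitrary. ∎

## 5 The Gaussian law of the rotated coordinates

We measure the Gaussian approximation through the functions

$$g(y)=\frac1n\sum_i\cos y_i,\qquad g_0(y)=e^{-\|y\|^2/(2n)}.$$

Both are $n^{-1/2}$-Lipschitz and invariant under signed permutations.

### 5.1 One short block

For an orthogonal matrix $W$, put $\kappa(W)=n^{-1}\sum_{i,j}W_{ij}^4$. A uniform rotation of coordinates $i,j$ replaces $y_i^4+y_j^4$ by $\frac34(y_i^2+y_j^2)^2$ on average. Hence $\kappa_t=\mathbb E\kappa(V_t)$ satisfies

$$\kappa_{t+1}=\Big(1-\frac1{2n}\Big)\kappa_t+\frac{3(1-\kappa_t)}{2n(n-1)},\qquad\text{so that}\qquad \kappa_t\le e^{-t/(2n)}+\frac3n.\tag{5.1}$$

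**Lemma 5.1.** *For $R,\varepsilon>0$ there are $\delta,c,C>0$ with the following property. Let $L\ge1$, let $W$ be orthogonal with $L^2\kappa(W)\le\delta$, and suppose $\|z\|\le R\sqrt n$ and $\|z\|_\infty^2\le L$. For a uniform signed permutation $\Pi$,*

$$\mathbb P\{|g(W\Pi z)-g_0(z)|>\varepsilon\}\le Ce^{-cn/L^2}.$$

*Proof.* Write $(\Pi z)_j=\xi_jz_{\pi(j)}$, and first condition on $\pi$. As a function of $\xi\in[-1,1]^n$,

$$g(W\Pi z)+\|\Pi z\|^2/(2n)$$

is convex and has Lipschitz constant at most $(1+R)\sqrt{L/n}$. Its second term is constant on $\{-1,1\}^n$. Talagrand's inequality for convex Lipschitz functions of independent signs [16, Chapter 4] shows that $g(W\Pi z)$ is within $\varepsilon/3$ of its conditional mean, except with probability $Ce^{-cn/L}$.

This mean is $n^{-1}\sum_i\prod_j\cos(W_{ij}z_{\pi(j)})$. Since $|\cos t-e^{-t^2/2}|\le t^4$, it differs from $g_0(z)$ by at most $L^2\kappa(W)+Q(\pi)$, where

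$$Q(\pi)=\frac1n\sum_i\Big|\sum_jW_{ij}^2z_{\pi(j)}^2-\frac{\|z\|^2}n\Big|.$$

Each expression inside the absolute value is centered. Its variance is at most $L^2\sum_jW_{ij}^4$, because the variables $z^2_{\pi(j)}$ have nonpositive covariances. Thus $\mathbb EQ\le L\sqrt{\kappa(W)}\le\sqrt\delta$.

A transposition changes $Q$ by at most $2L/n$. Azuma's inequality, applied while revealing $\pi$, gives

$$\mathbb P\{Q>\mathbb EQ+\varepsilon/3\}\le e^{-cn/L^2}.$$

Choose $\delta$ with $\delta+\sqrt\delta\le\varepsilon/3$. ∎

### 5.2 All vectors at most times

**Proposition 5.2.** *Under (4.1), for every fixed $R$,*

$$\mathbb E\sup_{\|y\|\le R\sqrt n}\frac1T\sum_{t<T}|g(V_ty)-g_0(y)|\longrightarrow0.$$

*Proof.* Fix $\varepsilon\in(0,1)$, take $\delta$ from Lemma 5.1, and set

$$L=\ell^{1/4},\qquad t_0=\lceil n\ell^{1/4}\rceil,\qquad d=\lceil T/t_0\rceil.$$

For large $n$ we have $d\ge\ell^{3/4}$ and $R^2n/L\le k$.

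Fix $0\le r<t_0$, and let $W_1,\ldots,W_d$ be the consecutive blocks of $t_0$ steps after time $r$. Take independent uniform signed permutations $\Pi_l$, and put $\widetilde W_l=\Pi_lW_l\Pi_l^T$. By conjugation invariance, all the $\widetilde W_l$ and $\Pi_l$ are independent. Call $l$ *regular* if $L^2\kappa(\widetilde W_l)\le\delta$. By (5.1), the expected fraction of irregular indices tends to zero.

Given $\|y_0\|\le R\sqrt n$, define $y_l=W_ly_{l-1}$. Obtain $z_l$ from $y_l$ by setting to zero the entries whose square exceeds $L$. There are at most $k$ such entries, so

$$|g(y_l)-g_0(y_0)|\le\big|g(\widetilde W_l\Pi_lz_{l-1})-g_0(z_{l-1})\big|+\frac{2|y_{l-1}|_k}{\sqrt n}.\tag{5.2}$$

Fix $y_0$ and condition on all the $\widetilde W_l$. The vector $z_{l-1}$ depends only on $\Pi_1,\ldots,\Pi_{l-1}$, so Lemma 5.1 applies successively. The probability that the first term on the right of (5.2) exceeds $\varepsilon$ for at least $\varepsilon d$ regular indices is at most

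$$2^d\big(Ce^{-cn/L^2}\big)^{\varepsilon d}\le e^{-c'n\ell^{1/4}},$$

where $c'>0$ depends on $R$ and $\varepsilon$. This permits a union bound over an $\varepsilon\sqrt n$-net of the ball, which has size $e^{O(n)}$.

Passing from a net point to a general $y_0$ changes the left side of (5.2), and its last term, by at most $2\varepsilon$ each. Thus, simultaneously for all $y_0$ in the ball,

$$\frac1d\sum_{l=1}^d|g(y_l)-g_0(y_0)|\le7\varepsilon+\zeta_r+\frac2d\sum_{l=0}^{d-1}\frac{|y_l|_k}{\sqrt n}.$$

Here $\zeta_r$ is twice the fraction of irregular indices plus twice the indicator of the exceptional event. It does not depend on $y_0$, and $\mathbb E\zeta_r\to0$ uniformly in $r$.

Take $y_0=V_ry$ and average over $r$. The two resulting time ranges differ from $[0,T)$ by $O(t_0)=o(T)$ bounded terms. Apply (4.3) with Cauchy–Schwarz, and then let $\varepsilon\downarrow0$. ∎

### 5.3 The pair rotated at each step

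For $X\in\mathbb R^{n\times q}$, let $u_t(X)$ and $v_t(X)$ be rows $i_t$ and $j_t$ of $V_{t-1}X$. For a function $\varphi$ on $\mathbb R^q\times\mathbb R^q$, let $\Gamma_X\varphi$ be its mean at two independent $N(0,X^TX/n)$ vectors.

**Proposition 5.3.** *Fix $q$ and $R$. Let $\varphi$ be continuous, even in each of its two vector arguments, and bounded in absolute value by $C(1+\|u\|^2+\|v\|^2)$. Under (4.1),*

$$\mathbb E\sup_{\|X\|\le R\sqrt n}\Big|\frac1T\sum_{t=1}^T\varphi(u_t(X),v_t(X))-\Gamma_X\varphi\Big|\longrightarrow0.$$

*Proof.* We first control second moments. Put $w_t=V_{t-1}^Te_{i_t}$ and $w_t'=V_{t-1}^Te_{j_t}$. The matrices $w_tw_t^T-I/n$ are martingale differences. Their operator norms are at most one, and their conditional second moments are at most $I/n$. The matrix Freedman inequality [25, Theorem 1.2] gives, for $x>0$,

$$\mathbb P\Big\{\Big\|\frac nT\sum_tw_tw_t^T-I\Big\|_{\rm op}\ge x\Big\}\le2n\exp\Big(-\frac Tn\cdot\frac{x^2}{2+x}\Big).$$

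The same holds for $w_t'$. Let $\vartheta_n$ be the sum of these two operator norms. By (4.1), $\mathbb E\vartheta_n\to0$. For every $X$,

$$\Big|\frac1T\sum_t\big(\|u_t(X)\|^2+\|v_t(X)\|^2\big)-\frac{2\|X\|^2}n\Big|\le\vartheta_n\frac{\|X\|^2}n.\tag{5.3}$$

Next fix $y,z\in\mathbb R^n$. Given the first $t-1$ steps, the mean of $\cos\langle w_t,y\rangle\cos\langle w_t',z\rangle$ is $g(V_{t-1}y)g(V_{t-1}z)+O(1/n)$. By Azuma's inequality, the time averages of these two quantities differ by more than $\varepsilon$ with probability at most $2e^{-c\varepsilon^2T}$, for large $n$.

Since $T/n\to\infty$, we may take a union bound over pairs in an $\varepsilon\sqrt n$-net of a ball of radius $R'\sqrt n$. The one-column case of (5.3) bounds the error of passing to the net by $C\varepsilon\sqrt{1+\vartheta_n}$. With Proposition 5.2 we obtain, for every $R'$,

$$\sup_{\|y\|,\|z\|\le R'\sqrt n}\Big|\frac1T\sum_t\cos\langle w_t,y\rangle\cos\langle w'_t,z\rangle-g_0(y)g_0(z)\Big|\longrightarrow0\tag{5.4}$$

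in probability.

Every subsequence has a further subsequence along which, almost surely, $\vartheta_n\to0$ and (5.4) holds for all integer $R'$. Fix such an outcome, and take any matrices $X_n$ with $\|X_n\|\le R\sqrt n$. By compactness we may assume that $X_n^TX_n/n$ converges to a matrix $Q$.

Consider the empirical law of $(\pm u_t(X_n),\pm v_t(X_n))$, averaged over the four choices of signs. Its characteristic function at $(\lambda,\lambda')$ is the time average in (5.4) with $y=X_n\lambda$ and $z=X_n\lambda'$. So this law converges weakly to $N(0,Q)^{\otimes2}$. By (5.3), its second moment converges to that of the limit. Its integrals against continuous functions of quadratic growth therefore converge, and the signs do not affect the integral of $\varphi$. The numbers $\Gamma_{X_n}\varphi$ have the same limit.

The supremum in the statement thus tends to zero in probability. It is bounded by the uniformly integrable variable $C(1+\vartheta_n)$, so it also tends to zero in mean. ∎

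## 6 Angle identities and the Haar comparison

A *bilinear pressure* has the form

$$\Phi(U)=\frac1n\log\int e^{\operatorname{tr}(P^TUY)}\,d\mu(P,Y),$$

where $\mu$ is a nonzero finite measure on $\mathbb B\times\mathbb B$. Put $\bar\Phi=\Phi-\mathbb E\Phi(O)$. Then

$$|\Phi(U)-\Phi(U')|\le K^2\|U-U'\|_{\rm op},\qquad|\bar\Phi|\le2K^2.\tag{6.1}$$

In this section, brackets denote the Gibbs average over independent replicas $(P,Y)$ and $(P',Y')$. For a smooth function $\psi$ on $SO(n)$, define

$$D_{ij}\psi(U)=\frac d{d\theta}\psi(Ue^{\theta E_{ij}})\Big|_{\theta=0},\qquad\Delta=\frac1n\sum_{i<j}D_{ij}^2.$$

The operator $\Delta$ is $2/n$ times the Laplace–Beltrami operator of the Frobenius metric. It commutes with left and right translations and with conjugation by $O(n)$.

### 6.1 The averaged angle identity

**Proposition 6.1.** *Fix $m$ and $K$. Under (4.1),*

$$\gamma_n:=\sup_\mu\big|\mathbb E\,[\Delta(\bar\Phi^2)(V_T)]\big|\longrightarrow0.$$

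*Proof.* For $u=(p,y)$ and $v=(\tilde p,\tilde y)$ in $\mathbb R^m\times\mathbb R^m$, put

$$a(u,v)=p\cdot\tilde y-\tilde p\cdot y,\qquad b(u,v)=p\cdot y+\tilde p\cdot\tilde y.$$

For two replicas, let $X=(U^TP,Y,U^TP',Y')\in\mathbb R^{n\times4m}$, with rows $X_i$. On a pair of vectors in $\mathbb R^{4m}$, evaluate $a$ and $b$ on the first replica, and write $a'$ for the value of $a$ on the second. Set

$$\varphi=-b+a^2-aa'.$$

The derivative $D_{ij}$ sends $\operatorname{tr}(P^TUY)$ to $a(X_i,X_j)$, and sends the latter to $-b(X_i,X_j)$. Therefore

$$D_{ij}\Phi=\frac1n\langle a(X_i,X_j)\rangle,\qquad D_{ij}^2\Phi=\frac1n\langle\varphi(X_i,X_j)\rangle.$$

With $Z=U^TPY^T$ we have $a(X_i,X_j)=Z_{ij}-Z_{ji}$ and $\|Z\|\le K^2n$. Hence

$$\frac1n\sum_{i<j}(D_{ij}\Phi)^2\le\frac{2K^4}n.\tag{6.2}$$

Every monomial of $\varphi$ has degree zero or two in each of its two arguments. It follows that $n^{-2}\sum_{i,j}\varphi(X_i,X_j)=\Gamma_X\varphi$. The function $\varphi$ is symmetric, and the terms with $i=j$ contribute $O(1/n)$. Consequently

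$$\Delta(\bar\Phi^2)=\bar\Phi\,\langle\Gamma_X\varphi\rangle+O(1/n),\tag{6.3}$$

uniformly in $U$ and $\mu$.

Now take $U=V_T$, and let $\partial_t$ be the derivative in $\theta_t$. Then

$$\partial_tV_T=V_T\,V_{t-1}^TE_{i_tj_t}V_{t-1}.$$

Let $a_t,b_t,\varphi_t$ be the values of $a,b,\varphi$ at $(u_t(X),v_t(X))$. The matrix $V_{t-1}$ does not depend on $\theta_t$, so

$$\partial_t\operatorname{tr}(P^TV_TY)=a_t,\qquad\partial_ta_t=-b_t.$$

The polynomial $\varphi$ is quartic, and we need a cutoff to apply Proposition 5.3. For $\tau>0$, define on the first replica

$$\chi=\min\Big\{1,\Big(2-\frac{\|u\|^2+\|v\|^2}\tau\Big)_+\Big\},$$

and let $\chi_t$ be its value at step $t$. Varying $\theta_t$ leaves $V_{t-1}Y$ fixed and rotates rows $i_t,j_t$ of $V_{t-1}V_T^TP$. Thus $\partial_t\chi_t=0$. Since $\theta_t$ is uniform on the circle,

$$0=\mathbb E\,\partial_t\big[\bar\Phi\langle\chi_ta_t\rangle\big]=\mathbb E\big[\bar\Phi\langle\chi_t\varphi_t\rangle\big]+\frac1n\mathbb E\big[\langle a_t\rangle\langle\chi_ta_t\rangle\big].\tag{6.4}$$

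Average (6.4) over $t$. We have $|a|\le(\|u\|^2+\|v\|^2)/2$ and $|\chi a|\le\tau$. By (5.3), the last term contributes $O(\tau/n)$.

The function $\chi\varphi$ is continuous, is even in each of its two arguments in $\mathbb R^{4m}$, and has quadratic growth. Also $\|X\|\le2K\sqrt n$. Proposition 5.3 is uniform over such $X$, so it applies even though $X$ depends on the walk. With (6.1) it gives

$$\sup_\mu\big|\mathbb E\big[\bar\Phi\,\langle\Gamma_X(\chi\varphi)\rangle\big]\big|\longrightarrow0$$

for each fixed $\tau$. The covariances $X^TX/n$ are bounded, so $\Gamma_X(\chi\varphi)\to\Gamma_X\varphi$ as $\tau\to\infty$, uniformly in $X$ and $n$. Now use (6.3). ∎

### 6.2 Brownian motion on the group

Let $(G_s)$ be the diffusion on $SO(n)$ with generator $\Delta$ and $G_0=I$. In the Frobenius metric, $SO(n)$ has Ricci curvature $(n-2)/4$ [2, Appendix F] and diameter at most $\pi\sqrt n$. For $n\ge4$, the Bakry–Émery gradient and Poincaré inequalities [3] give

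$$\operatorname{Lip}(e^{s\Delta}\psi)\le e^{-s/4}\operatorname{Lip}(\psi),\qquad\operatorname{Var}\psi(O)\le\frac4n\sum_{i<j}\mathbb E(D_{ij}\psi(O))^2.\tag{6.5}$$

**Lemma 6.2.** *There are couplings of $G_s$ and $O$ for which*

$$\lim_{s\to\infty}\limsup_{n\to\infty}\mathbb E\|G_s-O\|_{\rm op}=0.$$

*Proof.* Let $\psi(U)$ be the 1-Wasserstein distance between the empirical eigenvalue law of $U$ and the uniform law on the unit circle. It is $n^{-1/2}$-Lipschitz by the Hoffman–Wielandt inequality, and $\mathbb E\psi(O)\to0$ by [7]. The gradient bound in (6.5) gives

$$\limsup_n\mathbb E\psi(G_s)\le\pi e^{-s/4}.$$

Every $U\in SO(n)$ is conjugate under $O(n)$ to a block-diagonal matrix $D(U)$ of rotations through angles $0\le\phi_1\le\cdots\le\phi_{\lfloor n/2\rfloor}\le\pi$, with one more diagonal entry $1$ if $n$ is odd. Along any sequence with $n\to\infty$ and $\psi(U)\to0$, the distribution function of these angles converges uniformly on $[0,\pi]$ to $\phi/\pi$. Hence $\max_j|\phi_j-2\pi j/n|\to0$. It follows that $\mathbb E\|D(G_s)-D(O)\|_{\rm op}\to0$ in the stated order of limits.

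Both laws are invariant under conjugation by $O(n)$. For a common independent Haar matrix $Q\in O(n)$, the pair $QD(G_s)Q^T$ and $QD(O)Q^T$ is therefore the required coupling. ∎

**Proposition 6.3.** *Fix $m$ and $K$. Under (4.1), $\mathbb E|\Phi(V_T)-\Phi(O)|^2\to0$ uniformly over bilinear pressures.*

*Proof.* Take the diffusion independent of the walk. For fixed $G\in SO(n)$, the function $U\mapsto\Phi(UG)$ is again a bilinear pressure, with $Y$ replaced by $GY$. It has the same Haar mean. Since $\Delta$ commutes with right translations, Proposition 6.1 gives

$$\Big|\frac d{ds}\mathbb E\bar\Phi(V_TG_s)^2\Big|=\big|\mathbb E\,[\Delta(\bar\Phi^2)(V_TG_s)]\big|\le\gamma_n.$$

The matrix $V_TO$ is Haar, and $\operatorname{Var}\Phi(O)\le8K^4/n$ by (6.2) and (6.5). Using (6.1) and the coupling of Lemma 6.2, we obtain

$$\mathbb E\bar\Phi(V_T)^2\le s\gamma_n+4K^4\,\mathbb E\|G_s-O\|_{\rm op}+8K^4/n.$$

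Let $n\to\infty$ and then $s\to\infty$. Finally, independence gives $\mathbb E|\Phi(V_T)-\Phi(O)|^2=\mathbb E\bar\Phi(V_T)^2+\operatorname{Var}\Phi(O)$. ∎

## 7 Smoothing and proof of the main theorems

*Proof of Theorem 2.3.* Extend $H(\omega,\cdot)$ to $\mathbb R^{n\times m}$ by composing it with the nearest-point projection onto $\mathbb B$. This preserves its Lipschitz bound. Let $\Xi$ be a standard Gaussian $n\times m$ matrix. For $0<\delta\le1/(2\sqrt m)$ and $Z\in\mathbb B$, put

$$e^{H_\delta(\omega,Z)}=\mathbb E\big[e^{H(\omega,Z+\delta\Xi)}\,\mathbf 1\{\|Z+\delta\Xi\|\le(K+1)\sqrt n\}\big].$$

We claim that $|H_\delta-H|\le C\delta n+1$, with $C$ depending only on $m$ and $K$. For the lower bound on $H_\delta$, restrict to $\|\Xi\|\le2\sqrt{mn}$, an event of probability at least $3/4$. For the upper bound, use $K\sqrt n\|\Xi\|\le K^2n+\|\Xi\|^2/4$ and integrate.

Because $U$ is orthogonal, the density of $W=UY+\delta\Xi$ is proportional to

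$$\exp\Big(-\frac{\|W\|^2+\|Y\|^2}{2\delta^2}\Big)\exp\Big(\frac{\operatorname{tr}(W^TUY)}{\delta^2}\Big).$$

Only the second factor depends on $U$. The pressure of $H_\delta$ is therefore bilinear, with $P=W/\delta^2$ and with $K$ replaced by $(K+1)/\delta^2$. It differs from $\Phi$ by at most $C\delta+1/n$. Apply Proposition 6.3 and let $\delta\downarrow0$. This proves the assertion for $\Phi$.

For the ground state, cover the range of $Y$ by at most $(3K/\delta)^{mn}$ balls of radius $\delta\sqrt n$, with centers $Y_l$ in that range. The functions

$$H_l(Z)=\sup\{H(\omega,Z):\|Y(\omega)-Y_l\|\le\delta\sqrt n\}$$

are $K\sqrt n$-Lipschitz. Let $\Phi_\beta$ be the pressure of $\beta H_l(UY_l)$ under the uniform law on $l$. For $\beta\ge1$ this is an $(m,\beta K)$-model, and

$$|\Phi^*-\beta^{-1}\Phi_\beta|\le K\delta+\beta^{-1}m\log(3K/\delta).$$

Apply the first assertion to $\Phi_\beta$. Then let $\beta\to\infty$, followed by $\delta\downarrow0$. ∎

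*Proof of Theorem 2.1.* Condition on $\Sigma_N$. With probability tending to one, its operator norm is at most $\bar s=s_++1$. If $f$ is bounded and Lipschitz, take $n=M$, $m=1$, $\mu=\sigma_N$, $Y(x)=\Sigma_Nx$, and $H(x,Z)=\sum_rf(Z_r)$. This is a $(1,K)$-model for a fixed $K$, and $F_N(U\Sigma_N,f)=(M/N)\Phi(U)$. Theorem 2.3 gives

$$F_N(V_T\Sigma_N,f)-F_N(O\Sigma_N,f)\longrightarrow0\quad\text{in probability}.\tag{7.1}$$

For $f\in C_b(\mathbb R)$, choose a Lipschitz function that is bounded by $\|f\|_\infty$ and is within $\varepsilon$ of $f$ on $[-R,R]$. At most $\bar s^2N/R^2$ entries of $U\Sigma_Nx$ lie outside this interval. The two pressures therefore differ by at most $\alpha\varepsilon+2\|f\|_\infty\bar s^2/R^2$, uniformly in $U$. So (7.1) holds for $f$ as well.

It remains to pass from $SO(M)$ to $O(M)$. Let $J$ and $J'$ be the reflections along a corresponding pair of left and right singular vectors of $\Sigma_N$. Then $J\Sigma_N=\Sigma_NJ'$. Right orthogonal factors do not change the pressure, so $F_N(OJ\Sigma_N,f)=F_N(O\Sigma_N,f)$. Thus the two components of $O(M)$ give the same law, and $F_N(O\Sigma_N,f)$ is distributed as the pressure of a bi-orthogonally invariant matrix satisfying (2.1).

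Now [18, Theorem 2.2] and (7.1) give convergence in probability. The pressures are bounded by $\alpha\|f\|_\infty$, so they also converge in mean. ∎

## A Scope of the comparison

### A.1 Spin glasses and operator norms

**Proposition A.1.** *Assume (4.1), and let $D,D_1,\ldots,D_p$ be deterministic real $n\times n$ matrices with uniformly bounded operator norms. For each of the following quantities, the difference between its values at $U=V_T$ and $U=O$ tends to zero in $L^2$.*

*(i) The pressure and the ground state, per spin, of the Hamiltonian $\frac12\sigma^TU^TDU\sigma$ on $\{-1,1\}^n$.*

*(ii) The norm $\|\mathcal P(U,U^T,D_1,\ldots,D_p)\|_{\rm op}$, for a fixed noncommutative polynomial $\mathcal P$ with real coefficients.*

*Proof.* For (i), apply Theorem 2.3 with $Y(\sigma)=\sigma$ and $H(\sigma,Z)=\frac12Z^TDZ$.

For (ii), let $\|x\|\le\sqrt n$. Evaluate $\mathcal Px$ using a fixed number $m$ of multiplications by $U$ or $U^T$. Their results have norm at most $C\sqrt n$. Replace these results by free variables $w_1,\ldots,w_m$ with the same bound. The input $y_l$ of the $l$th multiplication is then a linear function of $x,w_1,\ldots,w_{l-1}$, and the final output $z$ is a linear function of $x,w_1,\ldots,w_m$. These functions have bounded norms and do not involve $U$.

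Let $\varrho_l=\|Uy_l-w_l\|$ for a multiplication by $U$, and $\varrho_l=\|Uw_l-y_l\|$ for a multiplication by $U^T$. Induction on $l$ gives $\|z-\mathcal Px\|\le C'\sum_l\varrho_l$, and all the $\varrho_l$ vanish at the true results. Hence

$$\|\mathcal P\|_{\rm op}=n^{-1/2}\sup_{x,w}\Big\{\|z\|-C'\sum_l\varrho_l\Big\}.$$

This is the ground state of an $(m,K)$-model for a fixed $K$. ∎

Part (i) transfers the zero-field formulas of [19] for orthogonally invariant Ising spin glasses to Kac eigenvectors, under the spectral hypotheses of that paper. Part (ii) transfers the Haar norm limits of Collins and Male [6] for such polynomials.

### A.2 Limits of the results

We have determined the order of the threshold but not a sharp constant. The constant in Theorem 2.3 depends on $m$, $K$, and the accuracy. We do not prove that one fixed multiple of $n\log n$ gives vanishing error. By Theorem 2.2(ii), any such multiple must be at least $\log2/(2\log2-1)$.

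The lower bound also needs some restriction on the spectrum or the density. If $M=N$ and $\Sigma_N=I$, the pressure does not depend on $U$, and no rotations are needed. We leave open the number of rotations required in the other cases with $\alpha\le1$ or $s_-=0$.
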